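\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}

\title{The Exact Minimax Risk of Causal Inference with Distributional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wearable devices and sensors produce covariates and outcomes that are naturally recorded as distributions. Katta, Parikh, Rudin and Volfovsky proved a consistency theorem for ADD MALTS, a nearest-neighbor estimator of conditional average treatment effects for such data. We determine the minimax risk in their model, including its leading constant, for every concave modulus of continuity. Let $\delta$ be their smoothness function, let $\alpha_n$ be the largest separation of $n$ points in the covariate space, and let the unknown propensity score lie in $[\kappa,1-\kappa]$. The minimax risk is $(C_\kappa+o(1))\delta(\alpha_n)$, where
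\[
C_\kappa=\frac{(3+\theta)^2}{8(1+\theta)}\in[1,\tfrac98),\qquad \theta=2\sqrt{\kappa(1-\kappa)}.
\]
We (i) attain this risk without knowing $\delta$, $\kappa$ or the covariate weights, (ii) show that the constant of ADD MALTS with the best number of neighbors is exactly $2$, and (iii) give a polynomial-time matching method with constant $1$ when the propensity score is known.
\end{abstract}

\section{INTRODUCTION}

A continuous glucose monitor records thousands of readings from each patient. In a diabetes study, the distribution of these readings before treatment is a covariate, and their distribution after treatment is the outcome. A clinician would like to know how treatment moves each quantile of the outcome for a patient with a given baseline. This is the conditional average treatment effect (CATE).

Katta et al.\ \cite{katta} estimate the CATE with ADD MALTS, which averages the outcome quantile functions of the $K$ nearest neighbors in each treatment arm. Suppose that covariates within distance $\alpha$ have conditional barycenters within $\delta(\alpha)$. Their main theorem says that if all matches lie within $\alpha$, the integrated error is unlikely to be much larger than $2\delta(\alpha)$. It does not say what error is attainable with $n$ patients, or whether another method could do better.

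Distributional covariates are infinite dimensional, so the worst-case error decays only logarithmically in $n$. Rates of this kind are known up to constant factors for scalar regression \cite{biau,meister}, and Meister \cite{meister} asked whether sharp asymptotics can be found. At a logarithmic rate the constant is decisive, because no fixed multiple of the sample size makes up for a worse constant.

\paragraph{Contributions} We replace the consistency theorem of \cite{katta} by an asymptotically exact minimax theorem. The optimal constant $C_\kappa$ equals $1$ in a balanced trial and increases to $9/8$ as overlap vanishes. An estimator that learns its own distance metric attains it, and its imputed counterfactuals are valid distributions. The constant of ADD MALTS is $2$, so our estimator lowers the asymptotic worst-case risk by a factor between $16/9$ and $2$. For trials, we also halve that risk in polynomial time. None of our results needs the Lipschitz condition on outcome quantile functions used in \cite{katta}.

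\section{BACKGROUND}

This section describes the model, the loss, and the result that we improve.

\paragraph{Wasserstein Space} We rescale covariates and outcomes to have support in $[0,1]$ and identify each distribution with its quantile function. Let $\mathcal Q$ be the set of these functions. The distance $W_p$ is the $L_p(0,1)$ distance on $\mathcal Q$, and barycenters are pointwise means. The set $\mathcal Q$ is convex and compact in $L_2$. Covariates lie in $\X=\mathcal Q^d$. For a nonnegative diagonal matrix $\M\neq0$, put
\[
d_\M(x,x')=\sum_{l=1}^d\M_{ll}W_2^2(x_l,x'_l),\qquad
\alpha_n=\max_{x_1,\dots,x_n\in\X}\ \min_{i<j}d_\M(x_i,x_j).
\]
Thus any $n$ points of $\X$ include two with $d_\M\le\alpha_n$.

We observe i.i.d.\ units $(X_i,T_i,Y_i)\in\X\times\{0,1\}\times\mathcal Q$ for $i\le n$. Write
\[
\pi(x)=\P(T=1\mid X=x),\qquad \mu_t(q\mid x)=\E[Y(q)\mid X=x,T=t].
\]
Under SUTVA, conditional ignorability and positivity, the CATE is $\tau=\mu_1-\mu_0$ \cite{lin}. We use the loss of \cite{katta} and average it over the sample and an independent new covariate $X$:
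\[
\err(x)=\int_0^1|\hat\tau(q\mid x)-\tau(q\mid x)|\,dq,\qquad R(\hat\tau,P)=\E_P\err(X).
\]

\paragraph{ADD MALTS} Let $\hat\tau_K(\cdot\mid x)$ be the mean outcome of the $K$ treated units nearest to $x$ in $d_\M$, minus the same mean for the controls. Ties are broken without using outcomes. An arm with fewer than $K$ units contributes all of them, and an empty mean is zero. Let $\alpha$ be the largest distance from $x$ to a match. Theorem~1 of \cite{katta}, in the explicit form given in its proof, is
\begin{equation}\label{eq:old}
\P(\err(x)>\varepsilon)\le\frac2r\exp\Big\{-\frac K2\big(\varepsilon/2-Lr-\delta(\alpha)\big)^2\Big\}.
\end{equation}
Here $L$ comes from a Lipschitz condition on the outcome quantile functions, and $r\le1/2$ is a grid radius with $Lr<\varepsilon/2-\delta(\alpha)$.

\subsection{Related Literature}

Lin et al.\ \cite{lin} developed causal inference for distributional outcomes, and ADD MALTS extends the learned-metric matching of \cite{malts} to that setting. Sch\"otz \cite{schotz} gives finite-sample bounds for local Fr\'echet means with metric-space covariates. Minimax rates for the CATE with Euclidean covariates appear in \cite{gao,kennedy,hou,liu}.

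The closest results for our covariate space concern scalar regression. Biau et al.\ \cite{biau} prove logarithmic upper bounds for nearest neighbors. Meister \cite{meister} proves upper and lower bounds of matching order under an entropy condition that covers monotone functions. The order of our rate is the one his result predicts. Results up to constant factors cannot separate ADD MALTS from an optimal method, and they do not detect the cost of confounding.

Our proofs borrow several ideas. Approximating a real-valued class at half its shattering scale goes back to Bartlett and Long \cite{bl,long}, with recent sharp forms in \cite{aiyer,alon}; the ladders below are an elementary instance. Those results concern prediction of observed labels, whereas we must recover a difference of conditional means from noisy and confounded labels. For this we use multicalibration \cite{hkrr}, obtained by minimizing squared loss as in \cite{globus,blasiok}. Kern et al.\ \cite{kern} use a related notion to make CATE estimates robust to covariate shift. Sorting estimated quantiles follows \cite{cfg}. Our lower bound uses Poissonization and moment matching \cite{wu}, which Zeng et al.\ \cite{zeng} applied to average effects with discrete covariates.

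\section{METHODS}

\paragraph{Matched Regions and Ladders} Fix integers $m,N\ge2$ and let $V=\{1/m,2/m,\dots,1\}$. Split the data into a training set of size $\lfloor n/2\rfloor$ and an estimation set. A \emph{matched region} is a set
\[
\{x:\ d_\D(x,z)\le1\text{ for some }z\in Z\},
\]
where $Z$ consists of at most $N$ training covariates and $\D$ is diagonal with entries in $\{0,1,\dots,n\}$. The choice of $\D$ is the metric learning step. A \emph{ladder} is a function $h:\X\to V$ of the form
\[
h(x)=\tfrac1m\min\{j:x\in U_j\},
\]
where $U_1,\dots,U_{m-1}$ are matched regions and $U_m=\X$.

\paragraph{CATE Estimation} Let $Y^b$ be the mean of $Y(q)$ over $(b-1)/m<q\le b/m$. A \emph{rule} is a family $g$ of functions $g_t^b:\X\to V$, indexed by $t\in\{0,1\}$ and $b\le m$. A \emph{refinement} of $g$ is made in two steps.
\begin{enumerate}
\item For each $b$, choose ladders $h_0^b,h_1^b$ and a table $\phi_b:V^4\to V^2$. Replace $(g_0^b,g_1^b)$ by $\phi_b(g_0^b,g_1^b,h_0^b,h_1^b)$.
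\item For each $t$ and $x$, sort the $m$ new values into increasing order in $b$.
\end{enumerate}
Let $\G_0$ contain only the rule $g\equiv1$, and let $\G_{k+1}$ contain all refinements of rules in $\G_k$. These classes are finite and nested. Let $\hat L(g)$ be the estimation-set mean of $m^{-1}\sum_b(Y^b-g_T^b(X))^2$. We choose
\begin{equation}\label{eq:est}
(\hat k,\hat g)\in\operatorname*{arg\,min}_{k\ge0,\ g\in\G_k}\Big\{\hat L(g)+\frac k{m^2}\Big\},\qquad
\hat\tau_{\rm cal}(q\mid x)=\hat g_1^{\lceil mq\rceil}(x)-\hat g_0^{\lceil mq\rceil}(x).
\end{equation}
We call this \emph{calibrated matching}. Because of the sorting, both of its terms are quantile functions.

\paragraph{CATE Estimation with a Known Propensity Score} When $\pi$ is known, \emph{repeated matching} avoids the search in \eqref{eq:est}. Fix $q$ and an integer $K\ge1$, and put
\[
\Gamma_i=\Big(\frac{T_i}{\pi(X_i)}-\frac{1-T_i}{1-\pi(X_i)}\Big)Y_i(q).
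\]
Add the query as unit $n+1$ and give every unit the score $g_i=0$. For $k=1,\dots,\lceil n/2\rceil$, do the following on $I_k=\{k,\dots,n+1\}$.
\begin{enumerate}
\item Scan the pairs of distinct units with $|g_i-g_j|\le1/K$ in increasing order of $d_\M(X_i,X_j)$, breaking ties uniformly at random. Match a pair if both units have fewer than $K$ partners so far. Let $S_{ij}=1/K$ for matched pairs and $S_{ij}=0$ otherwise.
\item For each $i>k$, add $\sqrt K\,(S^2)_{ik}(\Gamma_k-g_k)$ to $g_i$ and clip the result to $[-1,1]$.
\end{enumerate}
The estimate $\hat\tau_{\rm rep}(q\mid X_{n+1})$ is the average of the values of $g_{n+1}$ at the start of these rounds. Given the pairwise distances, it takes $O(n^3\log n)$ operations.

\subsection{Theoretical Results}

We use the smoothness assumption of \cite{katta}, written with a weak inequality, and a quantitative form of positivity.

\begin{assumption}\label{a:model}
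For a fixed $\kappa\in(0,1/2]$ and an increasing function $\delta$ with $\delta(0)=0$, all $x,x'\in\X$ and $t\in\{0,1\}$ satisfy
\[
\kappa\le\pi(x)\le1-\kappa,\qquad W_\infty\big(\mu_t(\cdot\mid x),\mu_t(\cdot\mid x')\big)\le\delta(d_\M(x,x')).
\]
\end{assumption}

Let $\mathcal P$ be the set of all laws satisfying Assumption~\ref{a:model}. The law of $X$ is unrestricted, and $\pi$ need not be smooth. \textbf{In all limit statements, $d,\M,\delta,\kappa$ are fixed and $\omega(r)=\delta(r^2)$ is continuous and concave.} Since $d_\M$ is a squared distance, $\omega$ is the usual modulus of continuity. This covers all Lipschitz and H\"older conditions. The finite-sample bounds do not use concavity.

The first lemma gives the size of $\alpha_n$ and shows that it is stable under large changes of $n$.

\begin{lemma}\label{l:pack}
Let $\Lambda=(\sum_l\M_{ll}^{1/3})^{3/2}$.
\begin{enumerate}
\item[(a)] There are universal $c_1,c_2>0$ such that $c_1\Lambda/\log n\le\sqrt{\alpha_n}\le c_2\Lambda/\log n$ for all $n\ge n_0(\M)$.
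\item[(b)] If $\log(n'/n)=o(\log^{2/3}n)$, then $\alpha_{n'}/\alpha_n\to1$.
\end{enumerate}
\end{lemma}

The second lemma is the source of the constant $C_\kappa=(3+\theta)^2/(8(1+\theta))$, where $\theta=2\sqrt{\kappa(1-\kappa)}$. It bounds the error of a difference in means within one stratum, allowing for the confounding left inside the stratum.

\begin{lemma}\label{l:cell}
Let $\kappa\le\pi\le1-\kappa$. For $t=0,1$, suppose that $e_t(X)$ takes values in an interval of length $\Delta$ and that $\E[e_t(X)\mid T=t]=0$. Then $\E|e_1(X)-e_0(X)|\le C_\kappa\Delta$.
\end{lemma}

We will show that some ladders define strata on which each $\mu_t$ varies by about $\delta(\alpha_N)$. These ladders are unknown. However, no refinement improves the minimizer in \eqref{eq:est} by much, so it is close to the arm means on the strata formed by its own values and \emph{any} ladders. Lemma~\ref{l:cell} then gives the upper bound in our main result.

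\begin{theorem}\label{t:main}
\begin{enumerate}
\item[(a)] Let $\kappa\le\pi\le1-\kappa$ and $n\ge6m^{11}(N+d)\log(n+1)$. Suppose that some diagonal $\D$ with entries in $\{0,\dots,n\}$ has two properties: any $N$ points in the support of $X$ include two with $d_\D\le1$; and $d_\D(x,x')\le1$ implies $W_\infty(\mu_t(\cdot\mid x),\mu_t(\cdot\mid x'))\le\Delta$ for $t=0,1$. Then
\[
R(\hat\tau_{\rm cal},P)\le C_\kappa\Delta+\frac7{\kappa m}.
\]
\item[(b)] As $n\to\infty$,
\[
\inf_{\hat\tau}\sup_{P\in\mathcal P}R(\hat\tau,P)=(C_\kappa+o(1))\,\delta(\alpha_n).
\]
Calibrated matching with $m=\lceil\log^2n\rceil$ and $N=\lfloor n/\log^{24}n\rfloor$ attains this risk. It does not use $\M$, $\delta$ or $\kappa$.
\end{enumerate}
\end{theorem}

For the comparison with ADD MALTS, we give that method the true $\M$ and let it match on all $n$ units.

\begin{theorem}\label{t:knn}
\begin{enumerate}
\item[(a)] Let $P\in\mathcal P$. Condition on the covariates, treatments and matches, with at least $K$ units in each arm, and let $\alpha$ be as in \eqref{eq:old}. For every $v>0$, the error of $\hat\tau_K$ satisfies
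\[
\P\big(\err(x)>2\delta(\alpha)+(2K)^{-1/2}+v\big)\le e^{-Kv^2}.
\]
\item[(b)] As $n\to\infty$, $\ \inf_K\sup_{P\in\mathcal P}R(\hat\tau_K,P)=(2+o(1))\,\delta(\alpha_n)$.
\item[(c)] The quantity $\inf_{\hat\tau}\sup_{P\in\mathcal P}\P(\err(X)>\gamma\delta(\alpha_n))$ tends to $0$ if $\gamma>2$. Its lower limit is at least $(2-\gamma)/4$ if $0<\gamma<2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is a routine sharpening of \eqref{eq:old}. Part (c) shows that no estimator can lower the threshold $2\delta$ while keeping a vanishing failure probability, which is why we measure the improvement in risk. By part (b) and Lemma~\ref{l:pack}(b), ADD MALTS with $n\exp(\sqrt{\log n})$ units still has asymptotic worst-case risk at least $16/9$ times that of calibrated matching with $n$ units.
\end{remark}

\begin{theorem}\label{t:fast}
There is a universal $c$ such that, for all $P\in\mathcal P$, $K\ge1$ and $N\ge2$,
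\[
R(\hat\tau_{\rm rep},P)\le\delta(\alpha_N)+c\big(\kappa^{-1}K^{-1/8}+K^3N/n\big).
\]
With $K=\lceil\log^{16}n\rceil$, the worst-case risk is at most $(1+o(1))\delta(\alpha_n)$.
\end{theorem}

Since $C_{1/2}=1$, repeated matching is asymptotically minimax in a balanced trial. For $\kappa<1/2$ we have $C_\kappa=1+(1-\theta)^2/(8(1+\theta))>1$, and the excess is the exact cost of not knowing the propensity score.

\section{CONCLUSION}

We found the asymptotically exact minimax risk for CATE estimation with distributional covariates and outcomes. Nearest-neighbor averaging has the optimal order but constant $2$. Calibrated matching attains the optimal constant $C_\kappa$, and repeated matching attains constant $1$ when the assignment mechanism is known.

\paragraph{Limitations and Future Directions} Our comparison is asymptotic and worst-case over covariate laws. The remainder terms are small only for very large $n$, and we make no claim about performance at clinical sample sizes. Calibrated matching is an exhaustive search; we do not know whether $C_\kappa$ is attainable in polynomial time when $\pi$ is unknown. Theorem~\ref{t:knn}(b) concerns matching in the metric of Assumption~\ref{a:model}, as does the theorem of \cite{katta}; for $d=1$, all nonzero weights give the same matches. Finally, the risk is exact in terms of the packing distance $\alpha_n$. Whether $\sqrt{\alpha_n}\log n$ converges is a geometric question that we leave open.

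\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Geometry of the Covariate Space}

After identifying points at distance zero, $\X$ is a compact convex subset of a Hilbert space with $\|x-x'\|^2=d_\M(x,x')$. Write $r_n=\sqrt{\alpha_n}$.

\subsection{Proof of the Packing Estimates (Lemma \ref{l:pack})}

\begin{proof}
Discard the coordinates of weight zero and write $\M_{ll}=\Lambda^2w_l^3$, so that $\sum_lw_l=1$. Let $k\ge1/\min_lw_l$ and $k_l=\lceil w_lk\rceil\le2w_lk$. Split $(0,1)$ into $k_l$ equal intervals. On the $i$th interval, let $x_l$ take any constant value in $[(i-1)/k_l,i/k_l]$. All such functions are nondecreasing. Together they form a box of dimension at least $k$, with orthogonal edges of length $\Lambda(w_l/k_l)^{3/2}\ge\Lambda(2k)^{-3/2}$. So there are a point $x^\circ$ and orthonormal vectors $u_1,\dots,u_k$ with
\begin{equation}\label{eq:cube}
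x^\circ+\sum_{j\le k}v_ju_j\in\X\quad\text{whenever}\quad\max_j|v_j|\le a_k:=\tfrac12\Lambda(2k)^{-3/2}.
\end{equation}

(a) For $k\ge8$, the $k$-cube has at least $2^{k/8}$ vertices at mutual Hamming distance at least $k/8$ \cite[Lemma 2.9]{tsy}. In \eqref{eq:cube} these are at least $\Lambda/(8k)$ apart. Taking $k=\lceil8\log_2n\rceil$ gives the lower bound.

For a universal $c_0$ and every $\varepsilon>0$, the set $\mathcal Q$ is covered by at most $e^{c_0/\varepsilon}$ balls of $L_2$ radius $\varepsilon$ \cite[Theorem 2.7.5]{vw}. Use radius $\varepsilon/w_l$ in coordinate $l$. This covers $\X$ by at most $e^{c_0/\varepsilon}$ balls of radius $\Lambda\varepsilon$. For $\varepsilon=2c_0/\log n$ there are fewer than $n$ balls, so $r_n\le2\Lambda\varepsilon$.

(b) By symmetry we may assume $n'\ge n$, so $r_{n'}\le r_n$. Fix an integer $J\ge1$, and put $r=r_n$ and $\lambda=1+3/J$. By (a), we can choose $k\asymp\log^{2/3}n$ with $J(J+3)r\le a_k$. We enlarge an $r$-separated set of $n$ points by duplicating thin slabs in the directions $u_1,\dots,u_k$.

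Write a real number as $z=Jri+v$ with $i\in\mathbb Z$ and $0\le v<Jr$. Give it the image $(J+3)ri+v$. If $v<r$, also give it the image $(J+3)ri+(J+1)r+v$. The images fill intervals separated by gaps of length $r$. On each interval, the image is a fixed translate of its preimage. Every image of $z$ is within $(J+3)r$ of $\lambda z$.

Write each point of the separated set as $x=(z,z^\perp)$, where $z\in\mathbb R^k$ holds its coordinates along the $u_j$. Let $\xi$ be uniform on $[0,Jr)^k$. Replace $x$ by all points $(y-\lambda\xi,\lambda z^\perp)$ for which each $y_j$ is an image of $z_j+\xi_j$. The expected number of new points is $n(1+1/J)^k$. Fix a $\xi$ that gives at least this many.

The new points are $r$-separated. If two of them use different image intervals in some coordinate, that coordinate differs by at least $r$. Otherwise they come from distinct points $x,x'$, and their squared distance is $|z-z'|^2+\lambda^2\|z^\perp-z'^\perp\|^2\ge r^2$.

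Each new point has the form $p=\lambda x+\sum_jv_ju_j$ with $|v_j|\le(J+3)r$. By \eqref{eq:cube} and convexity,
\[
\frac{p+x^\circ/J}{1+4/J}=\frac{\lambda x+J^{-1}\big(x^\circ+\sum_jJv_ju_j\big)}{\lambda+J^{-1}}\in\X.
\]
For large $n$ we have $n'\le n(1+1/J)^k$, and hence $r_{n'}\ge r_n/(1+4/J)$. Since $J$ is arbitrary, (b) follows.
\end{proof}

A concave $\omega$ is subadditive and satisfies $\omega(sr)\ge s\,\omega(r)$ for $0\le s\le1$. With Lemma~\ref{l:pack}, this gives
\begin{equation}\label{eq:stable}
\liminf_n\delta(\alpha_n)\log n>0,\qquad
\delta\big((1+o(1))\alpha_{n'}\big)\sim\delta(\alpha_n)\ \text{ if }\log(n'/n)=o(\log^{2/3}n).
\end{equation}

\section{CATE Estimation Upper Bounds}

\subsection{Proof of the Stratum Bound (Lemma \ref{l:cell})}

\begin{proof}
Let $\sigma=\sigma(X)\in\{-1,1\}$ satisfy $\sigma(e_1-e_0)=|e_1-e_0|$. Negating $e_0,e_1,\sigma$ if necessary, assume $s=\E\sigma\ge0$. Put $\bar\pi=\E\pi(X)$, $w_1=\pi/\bar\pi$ and $w_0=(1-\pi)/(1-\bar\pi)$. Then $\E w_t=1$ and $\E[w_te_t]=0$. Since $\sigma-sw_t$ has mean zero and $e_t$ lies in an interval of length $\Delta$,
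\[
|\E[\sigma e_t]|=|\E[(\sigma-sw_t)e_t]|\le\Delta\,\E(\sigma-sw_t)_+=\Delta\,\E\big[\one\{\sigma=1\}(1-sw_t)_+\big].
\]
By Cauchy--Schwarz, $w_0+w_1\ge(\sqrt\pi+\sqrt{1-\pi})^2\ge1+\theta$. Therefore
\[
(1-sw_0)_++(1-sw_1)_+\le\max\{1,\ 2-s(1+\theta)\}.
\]
As $\P(\sigma=1)=(1+s)/2$, we obtain
\[
\E|e_1-e_0|\le\Delta\max\Big\{1,\ \frac{(1+s)(2-s(1+\theta))}2\Big\}.
\]
The numbers $(1+\theta)(1+s)$ and $2-s(1+\theta)$ sum to $3+\theta$, so their product is at most $(3+\theta)^2/4$. Thus both entries of the maximum are at most $C_\kappa$.
\end{proof}

\subsection{Proof of the Finite-Sample Bound (Theorem \ref{t:main}(a))}

\begin{proof}
Let $f_t^b(x)=\E[Y^b\mid X=x,T=t]$, the mean of $\mu_t(\cdot\mid x)$ over bin $b$. It changes by at most $\Delta$ between points with $d_\D\le1$. Since $\mu_t(\cdot\mid x)$ is monotone with values in $[0,1]$,
\begin{equation}\label{eq:bin}
\int_0^1|\mu_t(q\mid x)-f_t^{\lceil mq\rceil}(x)|\,dq\le1/m.
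\end{equation}

\emph{Step 1: good ladders exist.} Fix $f=f_t^b$ and $j<m$, and let $E_j=\{x:f(x)\le j/m\}$. Scan the training covariates in order. Keep a point if it lies in $E_j$ and has $d_\D>1$ to every point already kept. Almost surely, fewer than $N$ points are kept. Let $U_j$ be their matched region. Then $f\le j/m+\Delta$ on $U_j$.

Continue the scan with the new covariate $X$. It is kept exactly when $X\in E_j\setminus U_j$. The probability of keeping the $i$th point is nonincreasing in $i$, and these probabilities sum to at most $N$. Hence
\[
\P(X\in E_j\setminus U_j)\le\frac N{\lfloor n/2\rfloor+1}\le\frac1m.
\]
Let $h$ be the ladder built from the $U_j$, and put $\tilde f=\max\{f,h\}$. Then $h\le\tilde f\le h+\Delta$. Every $j\ge1$ with $f(x)\le j/m<h(x)$ has $x\in E_j\setminus U_j$. So $\tilde f-f\le m^{-1}(1+\sum_{j<m}\one_{E_j\setminus U_j})$, and
\begin{equation}\label{eq:ladder}
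\E(\tilde f-f)(X)\le2/m.
\end{equation}
Denote these functions by $h_t^b$ and $\tilde f_t^b$.

\emph{Step 2: no refinement improves $\hat g$ by much.} Condition on the training set, and let $L$ be the population version of $\hat L$. There are at most $(n+1)^{N+d}$ matched regions. The logarithm of the number of refinements of a rule is therefore at most
\[
2m^2(N+d)\log(n+1)+2m^5\log m\le4m^5(N+d)\log(n+1).
\]
It follows that $\log(2|\G_{m^2+1}|)\le6m^7(N+d)\log(n+1)\le n/m^4$. Let $\Xi$ be the maximum of $|\hat L-L|$ over $\G_{m^2+1}$. The loss lies in $[0,1]$, so Hoeffding's maximal inequality gives
\[
\E\,\Xi\le\Big(\frac{\log(2|\G_{m^2+1}|)}{2\lceil n/2\rceil}\Big)^{1/2}\le m^{-2}.
\]
Comparing with $k=0$ in \eqref{eq:est} shows that $\hat k\le m^2$. Thus every refinement $g'$ of $\hat g$ satisfies
\begin{equation}\label{eq:opt}
L(\hat g)\le L(g')+m^{-2}+2\Xi.
\end{equation}

\emph{Step 3: $\hat g$ is close to the stratum means.} Condition on the whole sample. For each $b$, partition $\X$ into strata by the value of $(\hat g_0^b,\hat g_1^b,h_0^b,h_1^b)$, ignoring null strata. Let $\bar f_t^b(x)$ be the population mean of $Y^b$ given $T=t$ and the stratum of $x$. If each $g_t^b$ is constant on the strata for $b$, then
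\begin{equation}\label{eq:pyth}
L(g)=L(\bar f)+\frac1m\sum_b\E\big(g_T^b(X)-\bar f_T^b(X)\big)^2.
\end{equation}
Round each $\bar f_t^b$ to $V$ and then sort. The result $g'$ is a refinement of $\hat g$. By \eqref{eq:pyth}, rounding adds at most $m^{-2}$ to $L(\bar f)$. Sorting cannot increase the loss, by the rearrangement inequality and $Y^1\le\dots\le Y^m$. So $L(g')\le L(\bar f)+m^{-2}$.

Apply \eqref{eq:pyth} to $\hat g$, use \eqref{eq:opt}, and average over the sample. This gives $m^{-1}\sum_b\E(\hat g_T^b-\bar f_T^b)^2\le4/m^2$. Each arm has probability at least $\kappa$ given $X$, so Cauchy--Schwarz yields
\begin{equation}\label{eq:cal}
\frac1m\sum_{b,t}\E|\hat g_t^b(X)-\bar f_t^b(X)|\le\frac{\sqrt{8/\kappa}}m\le\frac2{\kappa m}.
\end{equation}

\emph{Step 4: the error within strata.} On each stratum, $\tilde f_t^b$ lies in an interval of length $\Delta$. Apply Lemma~\ref{l:cell} conditionally on the stratum, with $e_t$ equal to $\tilde f_t^b$ minus its mean in arm $t$. Now replace $\tilde f_t^b$ by $f_t^b$. The arm-$t$ mean of the nonnegative function $\tilde f_t^b-f_t^b$ is at most $(1-\kappa)/\kappa$ times its stratum mean. Hence the replacement costs at most $\kappa^{-1}\E(\tilde f_t^b-f_t^b)$ in each arm. By \eqref{eq:ladder},
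\[
\E\big|(f_1^b-f_0^b)(X)-(\bar f_1^b-\bar f_0^b)(X)\big|\le C_\kappa\Delta+\frac4{\kappa m}.
\]
Average over $b$, add \eqref{eq:cal}, and add \eqref{eq:bin} for both arms. Since $2\le1/\kappa$, the total is at most $C_\kappa\Delta+7/(\kappa m)$.
\end{proof}

\subsection{Proof of the Upper Bound in Theorem \ref{t:main}(b)}

\begin{proof}
The stated $m$ and $N$ satisfy the sample size condition for large $n$. Take $\D_{ll}=\lfloor\M_{ll}/\alpha_N\rfloor$, which is $O(\log^2n)$. Since $\alpha_N\to0$,
\[
(1-o(1))\,d_\M/\alpha_N\le d_\D\le d_\M/\alpha_N.
\]
So part (a) applies to every $P\in\mathcal P$ with $\Delta=\delta((1+o(1))\alpha_N)$. By \eqref{eq:stable}, $\Delta\sim\delta(\alpha_n)$ and $1/m=o(\delta(\alpha_n))$.
\end{proof}

\section{CATE Estimation Lower Bounds}

We place the covariates on a separated set and give each site a hidden binary type that affects both treatment and outcome. A global sign determines the direction of the effect. Single observations do not reveal the sign, but repeated observations at a site would. We add rare, heavier sites that cancel this information.

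\begin{proposition}\label{p:low}
Let $(A,T)$ be binary random variables with $0<\P(A=1)<1$ and $\P(T=1\mid A)\in[\kappa,1-\kappa]$. Put $p_t=\P(A=1\mid T=t)$ and $Z=2A-p_0-p_1$. There is a sequence $\Delta_n\sim\delta(\alpha_n)$ such that, for each $\gamma>0$ and uniformly over estimators,
\[
\sup_{P\in\mathcal P}R(\hat\tau,P)\ge(\E|Z|-o(1))\Delta_n,\qquad
\sup_{P\in\mathcal P}\P(\err(X)>\gamma\Delta_n)\ge\tfrac12\P(|Z|>\gamma)-o(1).
\]
\end{proposition}

\begin{proof}
Set
\[
\zeta=\exp(-\log^{3/5}n),\quad k=\lceil3\log^{2/5}n\rceil,\quad N=\lceil2n/\zeta^2\rceil,\quad\Delta_n=\omega(r_N).
\]
Then $\Delta_n\sim\delta(\alpha_n)$ by \eqref{eq:stable}, and $k\log k=o(\log(1/\zeta))$. Let $c=\min\{p_0,p_1,1-p_0,1-p_1\}>0$.

\emph{Step 1: a law with vanishing odd moments.} Let $L_1,\dots,L_k$ be the Lagrange basis polynomials for the nodes $1,\dots,k$. They are bounded in absolute value by $(k/c)^k$ on $[0,k/c]$. For $1\le a,b\le k$, put
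\[
w_a=(\zeta/a)^2L_a(\zeta),\qquad v_b=\frac k{cb}L_b(k/c).
\]
Interpolation is exact in degree at most $k-1$, so
\[
\sum_aw_a(a\zeta)^s=\zeta^{2s}\quad(2\le s\le k),\qquad\sum_bv_b(cb/k)^i=1\quad(1\le i\le k).
\]
Define a measure on pairs $(\lambda,\sigma)$. It puts mass $1$ at $(\zeta^2,1)$. For each $a,b$, it puts mass $|w_av_b|e^{a\zeta-\zeta^2}$ at
\[
\big(a\zeta,\ -\operatorname{sgn}(w_av_b)\,cb/k\big).
\]
Let $\nu$ be this measure normalized to a probability law. The interpolation identities give
\begin{equation}\label{eq:mom}
\E_\nu[e^{-\lambda}\lambda^s\sigma^i]=0\qquad(2\le s\le k,\ i\le k\text{ odd}).
\end{equation}
The added atoms have total mass at most $\zeta^2e^{O(k\log k)}$, and they have $\lambda\le k\zeta$. Hence
\begin{equation}\label{eq:rare}
\lambda\ge\zeta^2,\qquad\nu\{(\zeta^2,1)\}\to1,\qquad\E_\nu\lambda=(1+o(1))\zeta^2.
\end{equation}

\emph{Step 2: a prior on $\mathcal P$.} Fix $r_N$-separated sites $x_1,\dots,x_N$. Independently draw a uniform sign $\epsilon$, marks $(\lambda_j,\sigma_j)\sim\nu$, and copies $A_j$ of $A$. With $\Sigma=\sum_j\lambda_j$, set
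\[
\P(X=x_j)=\lambda_j/\Sigma,\qquad\pi(x_j)=\P(T=1\mid A=A_j),\qquad f_t(x_j)=\epsilon\sigma_j(2t-1)\Delta_n(A_j-p_t).
\]
Take $\pi=1/2$ away from the sites. Either $\sigma_j=1$ or $|\sigma_j|\le c$, so $\sigma_j(A_j-p_t)\in[-p_t,1-p_t]$. Thus all values of $f_t$ lie in an interval $[l_t,l_t+\Delta_n]$ containing zero. The McShane extension
\[
f_t(x)=\min\Big\{l_t+\Delta_n,\ \min_j\big[f_t(x_j)+\omega(\|x-x_j\|)\big]\Big\}
\]
agrees with these values at the sites, stays in the interval, and has modulus $\omega$.

For large $n$ we have $\Delta_n\le1/4$. Let $Y(q)=(q+B)/2$, where $B$ is Bernoulli with conditional mean $1/2+2f_T(X)$. Then $\mu_t(q\mid x)=1/4+q/2+f_t(x)$, so the law lies in $\mathcal P$, and
\[
\tau(q\mid x_j)=\epsilon\sigma_j\Delta_nZ_j,\qquad Z_j=2A_j-p_0-p_1.
\]
These outcomes also satisfy the Lipschitz condition of \cite{katta}.

\emph{Step 3: the data hide the sign.} Draw a Poisson$(\Sigma)$ number of units. If there are at least $n$, give the first $n$ to the estimator. The counts of the four values of $(T,B)$ at each site are sufficient. Given $\epsilon$, different sites are independent.

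Consider a count vector with total $s$ at one site. Given $(\lambda,\sigma,\epsilon)$, and after averaging over the type, its probability is $e^{-\lambda}\lambda^sp(\epsilon\sigma)$ for a polynomial $p$ of degree at most $s$. For $s\le1$ this polynomial is constant, because $\E[A-p_t\mid T=t]=0$. For $2\le s\le k$, its odd terms average to zero by \eqref{eq:mom}. So every count vector with $s\le k$ has the same probability under both signs.

Let $G$ be the event that there are at least $n$ units and that no site has more than $k$. We have $\Sigma\ge2n$. A given site has more than $k$ units with probability at most $(k\zeta)^k=n^{-3+o(1)}$, and $N=n^{1+o(1)}$. Hence $\P(G)\to1$. Let $E_j$ be the event that site $j$ has mark $(\zeta^2,1)$ and receives no unit. Then $\P(E_j)\to1$. Given $E_j$ and any count table in $G$, the pair $(\epsilon,A_j)$ still has its prior law.

\emph{Step 4: the Bayes risk.} Let $\psi(v)$ be either $\min\{v,4\}$ or $\one\{v>\gamma\}$, and put $\psi_j=\psi(\err(x_j)/\Delta_n)$. By \eqref{eq:rare}, $N\zeta^2/\Sigma$ is at most $1$ and tends to $1$ in mean. Since $\psi$ is bounded,
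\[
\sup_{P\in\mathcal P}\E_P\,\psi\Big(\frac{\err(X)}{\Delta_n}\Big)\ge\E\Big[\one_G\sum_j\frac{\lambda_j}\Sigma\psi_j\Big]\ge\frac1N\sum_j\E[\one_{G\cap E_j}\psi_j]-o(1).
\]
On $E_j$, for any fixed estimate and type, the errors at $x_j$ under the two signs sum to at least $2\Delta_n|Z_j|$. As $|Z_j|\le2$, the average of $\psi_j$ over the signs is at least $|Z_j|$ for the first choice of $\psi$. It is at least $\frac12\one\{|Z_j|>\gamma\}$ for the second. Step 3 now gives both claims.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem \ref{t:main}(b)}

\begin{proof}
In Proposition~\ref{p:low}, choose
\[
\P(A=1)=u=\frac{3+\theta}{4(1+\theta)},\quad\P(T=1\mid A=1)=\kappa,\quad\P(T=1\mid A=0)=\frac{(1-\theta)\kappa+2\theta}{1+3\theta}.
\]
The last number is a convex combination of $\kappa$ and $1/2$, so it is admissible. We compute
\[
\bar\pi=\P(T=1)=\frac{\kappa+\theta/2}{1+\theta}=\frac{\sqrt\kappa}{\sqrt\kappa+\sqrt{1-\kappa}},
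\]
\[
v:=p_0+p_1=u\Big(\frac\kappa{\bar\pi}+\frac{1-\kappa}{1-\bar\pi}\Big)=u(1+\theta)=\frac{3+\theta}4.
\]
Therefore $\E|Z|=u(2-v)+(1-u)v=u(3+\theta)/2=C_\kappa$.
\end{proof}

\section{The Exact Risk of ADD MALTS}

In this section and the next we use a standard fact: a graph whose degrees are all less than $K$ has an independent set containing at least a fraction $1/K$ of its vertices.

\subsection{Proof of the Tail Bound (Theorem \ref{t:knn}(a))}

\begin{proof}
The conditional bias is at most $2\delta(\alpha)$ at every $q$. Let $F$ be the $L_1$ norm of the centered estimator. The variance at each $q$ is at most $2K/(4K^2)$, so $\E F\le(2K)^{-1/2}$. Changing one of the $2K$ independent outcomes changes $F$ by at most $1/K$. McDiarmid's inequality gives $\P(F>\E F+v)\le e^{-Kv^2}$.
\end{proof}

\subsection{Proof of the Constant Two (Theorem \ref{t:knn}(b) and (c))}

\begin{proof}
\emph{Upper bounds.} Give the query $X$ a treatment drawn from $\pi(X)$, so that there are $n+1$ i.i.d.\ units. Consider the units in arm $t$ that have fewer than $K$ other units of that arm within $\alpha_N$. By the graph fact and the definition of $\alpha_N$, there are at most $KN$ of them. By exchangeability and positivity, the probability that some arm has fewer than $K$ sample units within $\alpha_N$ of $X$ is at most $2KN/(\kappa n)$. As $\err\le2$, the proof of (a) gives
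\[
R(\hat\tau_K,P)\le2\delta(\alpha_N)+(2K)^{-1/2}+4KN/(\kappa n).
\]
Take $K=\lceil\log^3n\rceil$ and $N=\lfloor n/\log^5n\rfloor$. Then \eqref{eq:stable} gives the upper bound in (b). Part (a) with $v=\log^{-5/4}n$ gives (c) for $\gamma>2$.

\emph{Lower bound in (c).} Take $\gamma<\gamma'<2$. In Proposition~\ref{p:low}, let $T$ be a fair coin independent of $A$, and let $\P(A=1)=u<1-\gamma'/2$. Then $Z=2(A-u)$, so $\P(|Z|>\gamma')\ge u$. The lower limit in (c) is thus at least $u/2$. Let $u\uparrow1-\gamma'/2$ and $\gamma'\downarrow\gamma$.

\emph{Lower bound in (b).} Fix $0<\eta<1/9$. Put $J=\lceil\eta^{-3}\rceil$ and $s=(1-2\eta)r_n$. Fix a cube \eqref{eq:cube} of dimension at least $J$. Take an $r_{n'}$-separated set of $n'=n\lceil\log^{3J}n\rceil$ points. Their coordinates along $u_1,\dots,u_J$ fall into $O(\log^{2J}n)$ grid cells of side $\log^{-2}n$. For large $n$, some cell contains $n$ points $x_1,\dots,x_n$.

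For each $i$, form a \emph{star} with hub $h_i=(1-\eta)x_i+\eta x^\circ$ and leaves $h_i+su_j$, $j\le J$. For large $n$, all these points lie in $\X$ by convexity. After projecting out $u_1,\dots,u_J$, points in different stars are at distance at least
\[
(1-\eta)\big(r_{n'}-\sqrt J\log^{-2}n\big),
\]
which exceeds $s$ for large $n$ by Lemma~\ref{l:pack}. Leaves of one star are $\sqrt2s$ apart. So the unique nearest other point to a leaf is its hub.

Set $\pi=1/2$ and
\begin{equation}\label{eq:star}
f(x)=\omega\big(\min\{s,\ \min_i\|x-h_i\|\}\big),\qquad Y(q)=\tfrac14+\tfrac q2+(2T-1)f(X).
\end{equation}
This satisfies Assumption~\ref{a:model} once $\omega(s)\le1/4$. We have $\tau=2f$, and $f$ is $0$ at hubs and takes its maximum $\omega(s)$ at leaves. At a leaf, each arm therefore contributes to the error at least $\omega(s)$ times the fraction of its matches that lie at hubs.

Suppose that $K\le\eta^2n$. Use $N_*=\lfloor\eta^2n/K\rfloor\ge\eta^2n/(2K)$ stars. Spread mass $\eta$ evenly over their hubs and mass $1-\eta$ evenly over their leaves. Fix a leaf and an arm. The number of units at its hub is binomial with mean at least $K/(2\eta)$. By Chebyshev's inequality, it is less than $K$ with probability at most $8\eta$. The expected number of units at the leaf itself is at most $n/(2JN_*)\le\eta K$. So the expected fraction of matches at the hub is at least $1-9\eta$, and
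\[
R(\hat\tau_K,P)\ge2(1-\eta)(1-9\eta)(1-2\eta)\,\delta(\alpha_n).
\]

Suppose instead that $K>\eta^2n$. Use \eqref{eq:star} with one hub and one leaf at a fixed distance $s_0>0$ in place of $s$, where $\omega(s_0)\le1/4$. Give the leaf mass $\eta^2/2$. With probability tending to one, each arm has at least $n/3$ units, of which at most $\eta^2n/2$ are at the leaf. Then at least half of the matches of the leaf lie at the hub. The risk is thus bounded away from zero, uniformly in such $K$. Since $\delta(\alpha_n)\to0$ and $\eta$ is arbitrary, (b) follows.
\end{proof}

\section{Repeated Matching}

We show that the updates make the average error of each unit's partners small. The next inequality converts this into a bound on the unit's own error.

\begin{lemma}\label{l:two}
For $0<\eta\le1/2$ there is a function $\varphi$ with $|\varphi(u)|\le3(1+|u|)/\eta$ such that
\[
|u|+|v|\le1+\varphi(u)v+\varphi(v)u\qquad\text{whenever }|u-v|\le1-2\eta.
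\]
\end{lemma}

\begin{proof}
Let $\chi(u)=\log\frac{|u|}{1-|u|}$ for $0<|u|\le1-\eta$, and let $\chi(u)=3/\eta$ for $|u|>1-\eta$. Put $\varphi(u)=u\chi(u)$ and $\varphi(0)=0$. For $|u|\le1-\eta$ we have $|\varphi(u)|\le1+\log(1/\eta)\le1/\eta$, which gives the growth bound. The inequality is immediate if $uv=0$.

Suppose that $0<|u|,|v|\le1-\eta$. Put $a=|uv|$ and $b=(1-|u|)(1-|v|)$. Then $a-b=|u|+|v|-1$, and the claim reads $a-b\le uv\log(a/b)$. If $uv>0$, this follows from $\log(b/a)\le b/a-1$. If $uv<0$, then $|u|+|v|<1$, so $a<b$. The left side is then negative and the right side is positive.

Finally, suppose by symmetry that $|u|>1-\eta$. Then $uv>0$ and $|u|,|v|>\eta$. As $\chi(v)\ge\log\eta\ge-1/\eta$, we have $\chi(u)+\chi(v)\ge2/\eta\ge1/|u|+1/|v|$. Multiplying by $uv$ proves the claim.
\end{proof}

\subsection{Proof of the Risk Bound (Theorem \ref{t:fast})}

\begin{proof}
Fix $q$. At the start of round $k$, let $e$ be the vector with entries $e_i=\tau(q\mid X_i)-g_i$ for $i\in I_k$. Then $|e_i|\le2$. No treatment or outcome from $I_k$ has yet been used, and the algorithm has handled these units symmetrically. So the law of $(e,S)$ is invariant under permutations of $I_k$. Given all covariates, the earlier rounds and $S$, the variable $\Gamma_k-g_k$ has mean $e_k$ and is bounded by $1+1/\kappa$.

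\emph{Step 1: partner averages are small.} The matrix $S$ is symmetric, with entries in $[0,1/K]$ and row sums at most $1$. The same is true of $S^2$, so $\sum_i((S^2)_{ik})^2\le1/K$. Let $\Phi_k=\E\sum_{i\in I_k}e_i^2$ at the start of round $k$. Clipping the scores and dropping unit $k$ cannot increase the squared error. Expanding the square gives
\[
\Phi_{k+1}\le\Phi_k-2\sqrt K\,\E[(S^2e)_ke_k]+(1+1/\kappa)^2.
\]
By permutation invariance, $\E[(S^2e)_ke_k]=\E\|Se\|_2^2/|I_k|=:\beta_k$. Sum over the $n_1=\lceil n/2\rceil$ rounds and use $\Phi_1\le n+1\le3n_1$. This yields
\begin{equation}\label{eq:energy}
\frac1{n_1}\sum_k\beta_k\le\frac{3+(1+1/\kappa)^2}{2\sqrt K}\le\frac2{\kappa^2\sqrt K}.
\end{equation}

\emph{Step 2: most matches are close.} Fix a round. Let $U$ be the set of units with fewer than $K$ partners once all pairs with $d_\M\le\alpha_N$ have been scanned. Any two units of $U$ with $d_\M\le\alpha_N$ and $|g_i-g_j|\le1/K$ must have been matched. The graph of such pairs on $U$ therefore has degrees less than $K$. Cover $[-1,1]$ by $2K$ intervals of length $1/K$. An independent set has fewer than $N$ units with scores in any one interval. Hence $|U|\le2K^2N$. Every unit outside $U$ has exactly $K$ partners, all within $\alpha_N$.

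\emph{Step 3: individual errors.} Put $\xi=K^{-1/8}$ and
\[
H=2\min\{1,\delta(\alpha_N)\}+1/K+2\xi\le5.
\]
Partners within $\alpha_N$ satisfy $|e_i-e_j|\le H-2\xi$. Apply Lemma~\ref{l:two} with $\eta=\xi/H$, and write $\varphi_i=\varphi(e_i/H)$. Then $|\varphi_i|\le21/\xi$, and for these partners
\[
|e_i|+|e_j|\le H+\varphi_ie_j+\varphi_je_i.
\]
All other matched pairs lie in $U$. For them, the same inequality holds after adding $88/\xi$ on the right. Multiply by $S_{ij}/2$ and sum over $i,j$. Row sums of $S$ equal $1$ outside $U$, so
\[
\sum_{i\in I_k}|e_i|\le\frac H2|I_k|+\frac{21}\xi\sum_{i\in I_k}|(Se)_i|+\frac{46}\xi|U|.
\]
Divide by $|I_k|\ge n/2$ and take expectations. Permutation invariance and Cauchy--Schwarz give
\[
\E|e_{n+1}|\le\frac H2+\frac{21}\xi\sqrt{\beta_k}+\frac{184K^2N}{\xi n}.
\]
Average over the rounds, apply Jensen's inequality and \eqref{eq:energy}, and integrate over $q$. This proves the finite-sample bound. For $K=\lceil\log^{16}n\rceil$, take $N=\lfloor n/\log^{50}n\rfloor$. The remainder is then $O(\log^{-2}n)$, and \eqref{eq:stable} completes the proof.
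\end{proof}

\end{document}
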